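# A Supporting-Hyperplane Proof of Acceleration for Fully Composite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the accelerated convergence theorem of Vladarean, Doikov, Jaggi and Flammarion for fully composite problems. One supporting hyperplane, taken at the final iterate, removes the non-differentiable outer function from the whole analysis. What remains is a one-step estimate for a smooth scalar function. The proof covers inexact proximal steps and every over- or underestimate of the Lipschitz constant, and it lowers the leading constant from $8$ to $9/2$. We also correct an index in the printed statement and establish its constant $2$, for which the original calculation gives $9/4$.

## 1. Introduction

This note concerns the problem

$$\min_{x\in\mathcal X}\ \big[\varphi(x):=F(\mathbf f(x),x)\big],\tag{1}$$

in which a smooth mapping $\mathbf f$ is composed with a convex, possibly non-differentiable function $F$ over a compact convex set $\mathcal X$.

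Vladarean et al. (2023) solve (1) by linearizing $\mathbf f$ and leaving $F$ inside the subproblems. Their main theorem, Theorem 4.1, gives an $O(1/k^2)$ rate for an accelerated method with inexact steps. It also guarantees an $O(1/k)$ rate when the Lipschitz constant is underestimated. Their proof passes vector inequalities through $F$ at every iteration, using a subadditivity theorem of Doikov and Nesterov (2022). It then unrolls the recurrence, sums by parts and estimates the resulting sums.

Our starting point is that the conclusion involves $F$ at one point only. We can therefore replace $F$ by an affine minorant that is exact there. The contributions are as follows.

- We reduce the theorem to a statement about one smooth scalar function, with no subadditivity theorem, conjugate functions or dual iterates (Lemma A.1).
- We finish with one potential inequality (Appendix A.1). These two steps recover everything that the original calculation yields, with a smaller leading constant.
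- We obtain the announced constant $2$ in the underestimated regime (Appendix A.2). This supplement serves only to replace $9/4$ by $2$.

**Related Work.** The method and its original analysis descend from Conditional Gradient Sliding (Lan and Zhou, 2016), and hence from Nesterov (1983). We keep their averaging step and the usual three-point identity. Our potential, in the style surveyed by Bansal and Gupta (2019), does the job of their summation by parts.

Short telescoping proofs are known for fast gradient methods with an abstract model of the objective (Tseng, 2008; Stonyakin et al., 2019). The latter framework includes compositions and inexact subproblems. It requires a valid quadratic upper bound at each step, so it does not cover a fixed underestimate of the Lipschitz constant. Its weights $\gamma_k^{-2}$, applied to the schedule below, also lose a logarithm through the sum $\sum_k\eta_k/\gamma_k$.

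The closest precedents for our reduction are Zhang and Lan (2022) and Zoll and Grimmer (2025). They analyze primal-dual methods against a fixed reference multiplier, using the smoothness of the correspondingly weighted sum of components. We use the same scalarization idea, without a saddle-point formulation.

**Notation.** The norm is Euclidean, $D$ is the diameter of $\mathcal X$, and $\nabla\mathbf f$ is the Jacobian. We write $x^\star$ for a solution of (1) and $\varphi^\star=\varphi(x^\star)$. The linearized objective at $z$ is

$$m_z(x):=F\big(\mathbf f(z)+\nabla\mathbf f(z)(x-z),\,x\big).$$

## 2. Problem Setup and Assumptions

Let $\mathcal X\subset\mathbb R^d$ be compact and convex, and let $\mathbf f=(f_1,\dots,f_n)$. The hypotheses are those of the original theorem.

**Assumption 1.** The function $F:\mathbb R^n\times\mathcal X\to\mathbb R$ is jointly convex and subhomogeneous: $F(tu,x)\le tF(u,x)$ for $t\ge1$.

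**Assumption 2.** Each $\nabla f_i$ is $L_i$-Lipschitz on $\mathcal X$.

**Assumption 3.** Each $f_i$ is convex, and $F(u,x)$ is nondecreasing in every coordinate of $u$.

Put $\mathbf L=(L_1,\dots,L_n)$ and $L:=\sup_{x\in\mathcal X}F(\mathbf L,x)$. This number enters the parameters of the method and is taken to be finite. Assumption 3 gives $m_z\le\varphi$ on $\mathcal X$.

## 3. The Accelerated Method

The algorithm of Vladarean et al. (2023) has two parameters, $c\ge0$ and $\delta>0$, and uses the schedule

$$\gamma_k=\frac3{k+3},\qquad \beta_k=cL\gamma_k,\qquad \eta_k=\frac{\delta}{3(k+1)(k+2)}.$$

> **Algorithm 1 (Accelerated Method).** Start from $x_0=y_0\in\mathcal X$. For $k=0,1,\dots$:
>
> 1. Set $z_{k+1}=(1-\gamma_k)y_k+\gamma_kx_k$.
> 2. Find any $x_{k+1}\in\mathcal X$ such that, for all $u\in\mathcal X$,
> $$m_{z_{k+1}}(x_{k+1})\le m_{z_{k+1}}(u)+\beta_k\langle x_{k+1}-x_k,\,u-x_{k+1}\rangle+\eta_k.\tag{2}$$
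> 3. Set $y_{k+1}=(1-\gamma_k)y_k+\gamma_kx_{k+1}$.

**Theorem 3.1.** *Under Assumptions 1–3, let $\theta:=\max\{0,1-c\}$. For every $N\ge1$,*

$$\varphi(y_N)-\varphi^\star\le\frac{\delta}{(N+1)(N+2)}+\frac{9cLD^2}{2(N+2)^2}+\frac{2\theta LD^2}{N+2}.\tag{3}$$

*In particular, for every $k\ge0$,*

$$\varphi(y_{k+1})-\varphi^\star\le\frac{\delta+8cLD^2}{(k+2)(k+3)}+\frac{2\theta LD^2}{k+3}.\tag{4}$$

Inequality (4) is the original theorem as it appears at the end of its proof. The printed statement has $y_k$ in place of $y_{k+1}$, and that version is false in general.

**Example 1.** Take $\mathcal X=[0,1]$, $F(u,x)=u$, $f(x)=x$, $L=0$, $\delta=6$ and $y_0=1$. The choice $x_{k+1}=\eta_k$ satisfies (2). For all $k\ge1$ it gives

$$\varphi(y_k)-\varphi^\star=\frac6{(k+1)(k+2)}>\frac6{(k+2)(k+3)}.$$

Thus the printed bound fails, while (3) holds with equality. The first step, $x_1=1$, is also the one returned by the subsolver in Section 4.

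The printed version does follow from (3) when $c\ge1$ and $\delta\le2cLD^2$, which includes the recommended choice $c=1$, $\delta=LD^2$. Indeed, the right side of (3) multiplied by $(N+2)(N+3)$ is then at most $2\delta+6cLD^2\le\delta+8cLD^2$.

## 4. Solving the Proximal Subproblem

Vladarean et al. (2023) enforce (2) with an oracle that minimizes $m_z$ plus a linear function over $\mathcal X$. Write $(x,z,\beta,\eta)$ for $(x_k,z_{k+1},\beta_k,\eta_k)$.

> **Algorithm 2 (InexactProx).** Start from $u_0=x$. For $t=0,1,\dots$:
>
> 1. With one oracle call, find the maximum $\Delta_t$ and a maximizer $v_t\in\mathcal X$ of
> $$v\mapsto m_z(u_t)-m_z(v)+\beta\langle u_t-x,\,u_t-v\rangle.$$
> 2. If $\Delta_t\le\eta$, return $u_t$.
> 3. Set $u_{t+1}=u_t+\alpha_t(v_t-u_t)$, where $\alpha_t=\min\{1,\Delta_t/(\beta\|v_t-u_t\|^2)\}$.

The stopping test is exactly (2). The standard Frank-Wolfe argument (Jaggi, 2013) turns Theorem 3.1 into the complexity bounds of the original paper.

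**Corollary 4.1.** *Let $c=1$ and $\delta=LD^2>0$. Accuracy $\varepsilon$ is reached with $N=\lceil\sqrt{11LD^2/(2\varepsilon)}\,\rceil$ Jacobian evaluations and at most $24N(N+1)$ oracle calls.*

## 5. Conclusion

Once the final iterate is fixed, the accelerated method can be analyzed as if the objective were smooth. The reduction uses subhomogeneity only to bound one slope. The same proof therefore works without it, for any $L$ such that $\liminf_{t\to\infty}F(t\mathbf L,x)/t\le L$ on $\mathcal X$. For example, if $F(u,x)=u+\psi(x)$ with any convex $\psi:\mathcal X\to\mathbb R$, one may take $L=L_1$.

## Appendix A. Proofs

Fix $N\ge1$ and put $A_k=k(k+1)(k+2)$. The schedule and the update of $y_k$ give

$$(1-\gamma_k)A_{k+1}=A_k,\qquad A_{k+1}\gamma_k\eta_k=\delta,\qquad A_ky_k=\sum_{j=1}^k(A_j-A_{j-1})x_j.\tag{5}$$

The following lemma is the only step in the proof of Theorem 3.1 that involves $F$ or $\mathbf f$.

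**Lemma A.1.** *There is a convex function $g:\mathcal X\to\mathbb R$ with $L$-Lipschitz gradient such that $g(y_N)=\varphi(y_N)-\varphi^\star$ and, for $0\le k<N$, its linearization $\ell_k$ at $z_{k+1}$ satisfies*

$$\ell_k(x_{k+1})\le\eta_k+\beta_k\langle x_{k+1}-x_k,\,x^\star-x_{k+1}\rangle.\tag{6}$$

*Proof.* By (5), $y_N$ is a convex combination of $x_1,\dots,x_N$ with positive weights, so it lies in the relative interior of their convex hull $K$. A convex function has a subgradient at every relative interior point of its domain (for these two facts, see Rockafellar, 1970, Theorems 6.9 and 23.4). Hence there is an affine function

$$H(u,x)=\langle\lambda,u\rangle+\langle\mu,x\rangle+\nu$$

with $H\le F$ on $\mathbb R^n\times K$ and equality at $(\mathbf f(y_N),y_N)$.

Monotonicity of $F$ gives $\lambda\ge0$. Letting $t\to\infty$ in $H(t\mathbf L,y_N)\le F(t\mathbf L,y_N)\le tL$ gives $\langle\lambda,\mathbf L\rangle\le L$. Therefore $g(x):=H(\mathbf f(x),x)-\varphi^\star$ is convex, has $L$-Lipschitz gradient, and takes the required value at $y_N$.

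Since $H$ is affine, it commutes with linearization, so $\ell_k\le m_{z_{k+1}}-\varphi^\star$ on $K$. Now apply (2) with $u=x^\star$ and use $m_{z_{k+1}}(x^\star)\le\varphi^\star$. ∎

### A.1. Proof of Theorem 3.1

Let $B_k=g-\ell_k$, so that $0\le B_k(x)\le\frac L2\|x-z_{k+1}\|^2$ on $\mathcal X$. Since $y_{k+1}-z_{k+1}=\gamma_k(x_{k+1}-x_k)$,

$$R_k:=B_k(y_{k+1})-(1-\gamma_k)B_k(y_k)\ \le\ Q_k:=\tfrac L2\gamma_k^2\|x_{k+1}-x_k\|^2.$$

Set $s_k=\frac{cL}2\big(D^2-\|x_k-x^\star\|^2\big)\ge0$. Expanding the inner product in (6) into three squares gives

$$\begin{aligned}
g(y_{k+1})-(1-\gamma_k)g(y_k)&=\gamma_k\ell_k(x_{k+1})+R_k\\
&\le\gamma_k\eta_k+\gamma_k^2(s_{k+1}-s_k)+R_k-cQ_k.
\end{aligned}$$

Here $R_k-cQ_k\le\theta R_k$, because $Q_k\ge\max\{R_k,0\}$.

Multiply by $A_{k+1}$ and use (5). The coefficient $A_{k+1}\gamma_k^2=9(k+1)\frac{k+2}{k+3}$ increases with $k$, and $s_k\ge0$. Thus the potential $E_k:=A_k\big(g(y_k)-\gamma_{k-1}^2s_k\big)$, with $E_0:=0$, satisfies

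$$E_{k+1}\le E_k+\delta+\theta A_{k+1}R_k.$$

Summing over $k<N$ and using $s_N\le cLD^2/2$, we obtain

$$\varphi(y_N)-\varphi^\star\le\frac{\delta}{(N+1)(N+2)}+\frac{9cLD^2}{2(N+2)^2}+\frac\theta{A_N}\sum_{k<N}A_{k+1}R_k.\tag{7}$$

For $c\ge1$ this is (3).

For $c<1$, the immediate bound $A_{k+1}R_k\le A_{k+1}Q_k\le\frac92(k+1)LD^2$ gives (3) with $9/4$ in place of the last constant $2$. The original proof arrives at this same sum. Lemma A.3 below supplies the constant $2$ and completes the proof. ∎

### A.2. From $9/4$ to $2$

To lower the constant, we keep the negative term in $R_k$. We use the Baillon–Haddad theorem: a convex function $g$ with $L$-Lipschitz gradient on an open convex set satisfies

$$\|\nabla g(x)-\nabla g(z)\|^2\le L\langle\nabla g(x)-\nabla g(z),\,x-z\rangle\tag{8}$$

on that set (Pérez-Aros and Vilches, 2019; Wachsmuth and Wachsmuth, 2022, Theorem 2.5). We take gradients within the affine hull of $\mathcal X$. Then (8) holds on the relative interior of $\mathcal X$, and on all of $\mathcal X$ by continuity.

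**Lemma A.2.** *Let $B$ be $g$ minus its linearization at $z$. If $z,\,z+a,\,z+b\in\mathcal X$, then*

$$B(z+b)-B(z+a)\le\tfrac L{48}\|5b-a\|^2=\tfrac L{48}\big(20\|b\|^2+5\|b-a\|^2-4\|a\|^2\big).$$

*Proof.* If $L=0$, then $B=0$. Otherwise put $v=(5b-a)/24$ and join $a$ to $b$ by the curve

$$w(t)=tv+\frac{a-v}t=\frac{25-t^2}{24t}\,a+\frac{5(t^2-1)}{24t}\,b,\qquad1\le t\le5.$$

The two coefficients are nonnegative and sum to $(t^2+5)/(6t)\le1$, so $z+w(t)\in\mathcal X$. Also $w'=2v-w/t$. With $p=\nabla g(z+w)-\nabla g(z)$, inequality (8) gives

$$\frac d{dt}B(z+w)=2\langle p,v\rangle-\frac{\langle p,w\rangle}t\le2\langle p,v\rangle-\frac{\|p\|^2}{Lt}\le Lt\|v\|^2.$$

Integrating over $[1,5]$ yields the bound $12L\|v\|^2$, as claimed. ∎

**Lemma A.3.** $\displaystyle\sum_{k<N}A_{k+1}R_k\le2N(N+1)LD^2$.

*Proof.* Let $e_k=\|x_{k+1}-y_k\|^2-\|x_k-y_k\|^2$. Apply Lemma A.2 at $z_{k+1}$, with $a=\gamma_k(y_k-x_k)$ and $b=\gamma_k(x_{k+1}-x_k)$:

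$$\begin{aligned}
R_k&=\gamma_kB_k(y_{k+1})+(1-\gamma_k)\big[B_k(y_{k+1})-B_k(y_k)\big]\\
&\le\frac{L\gamma_k^2}{48}\Big[24\gamma_kD^2+(1-\gamma_k)(21D^2+4e_k)\Big].
\end{aligned}$$

Define $T_k=\sum_{j=1}^k(A_j-A_{j-1})\big(D^2-\|x_k-x_j\|^2\big)\ge0$, so that $T_0=0$. The function $x\mapsto\|x_{k+1}-x\|^2-\|x_k-x\|^2$ is affine, so (5) gives

$$A_ke_k=\gamma_kA_{k+1}D^2+T_k-T_{k+1}.$$

Consequently,

$$A_{k+1}R_k\le\frac{A_{k+1}\gamma_k^2(21+7\gamma_k)}{48}\,LD^2+\frac L{12}\gamma_k^2(T_k-T_{k+1}).$$

The first fraction equals $\frac{63}{16}(k+1)\frac{(k+2)(k+4)}{(k+3)^2}$, which is at most $4(k+1)$. The last term is at most $\frac L{12}(\gamma_k^2T_k-\gamma_{k+1}^2T_{k+1})$, whose sum over $k<N$ is nonpositive. Summing proves the lemma. ∎

### A.3. Proof of Corollary 4.1

Consider one run of Algorithm 2. Put $P(u)=m_z(u)+\frac\beta2\|u-x\|^2$, $p_t=P(u_t)-\inf_{\mathcal X}P$ and $C=\beta D^2$. Convexity and the choice of $\alpha_t$ give

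$$p_t\le\Delta_t,\qquad p_{t+1}\le p_t-\alpha\Delta_t+\tfrac12C\alpha^2\quad\text{for all }\alpha\in[0,1].$$

Taking $\alpha=2/(t+2)$ yields $p_t\le2C/(t+2)$ for $t\ge1$, by induction.

Let $M=\lceil5C/(2\eta)\rceil$, and suppose that the stopping test fails for all $t<2M$. Summing over $M\le t<2M$ with $\alpha=1/M$ gives the contradiction

$$0\le p_{2M}<\frac{2C}M-\eta+\frac C{2M}\le0.$$

Outer step $k$ therefore needs one Jacobian and at most $5\beta_kD^2/\eta_k+2\le47(k+1)$ oracle calls. The first $N$ steps need at most $24N(N+1)$ calls in total. Finally, (3) gives $\varphi(y_N)-\varphi^\star\le11LD^2/(2N^2)\le\varepsilon$. ∎
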